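# On sparse multipliers and Lipschitzian properties of the dual problem in semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a conic linear semi-infinite program with $n$ variables and a compact set of coefficients. We ask how much the exact Lipschitzian bound of its dual feasible set mapping must grow when an optimal multiplier is replaced by one with at most $k$ atoms. The loss is unbounded for $k<2n$, and at most $\sqrt{n(k-n)/(k-2n+1)}$ for $k\ge 2n$. In the worst case over all norms, this factor is exact whenever $\mathbb R^n$ contains an equiangular tight frame of $k-n+1$ vectors, and it has the right order for $k$ polynomial in $n$. For the Euclidean norm and $k\ge\max\{3n,n^{1+\delta}\}$, with $\delta>0$ fixed, the worst loss has order $1+\sqrt{n/\ln k}$. Under the cone condition of López, Ridolfi and Vera de Serio, $2n$ atoms keep the loss within their ratio $R/r$. For circular cones of fixed aperture, subexponentially many atoms cannot improve this ratio asymptotically.

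*MSC:* 90C34, 90C31, 49J53, 52A35

*Keywords:* Semi-infinite programming; Dual feasible set; Lipschitz modulus; Sparse multiplier; Equiangular tight frame

## 1. Introduction

We consider the linear problem

$$P:\quad \text{Sup}\ \langle \bar c,x\rangle\quad\text{s.t.}\quad \langle a_t,x\rangle\le \bar b_t,\ \ t\in T,\qquad x\in Q,$$

where $Q$ is a closed convex cone in a real normed space $X$ of finite dimension $n\ge1$. Throughout, the coefficient set $\{(a_t,\bar b_t):t\in T\}\subset X^*\times\mathbb R$ is nonempty and *compact*. Put $Ax:=\langle a_{(\cdot)},x\rangle\in\ell_\infty(T)$, and let $Q^\circ$ be the negative polar of $Q$. The dual problem is

$$D:\quad \text{Inf}\ \langle\mu,\bar b\rangle\quad\text{s.t.}\quad \mu\in\mathcal F_D(0),$$

where

$$\mathcal F_D(c):=\{\mu\in\ell_\infty(T)^*:\ A^*\mu\in\bar c+c-Q^\circ,\ \mu\ge0\}.$$

López, Ridolfi and Vera de Serio [1] studied the exact Lipschitzian bound

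$$\ell(\mu):=\operatorname{lip}\mathcal F_D(0,\mu).$$

Under a condition on $Q$ involving two constants $r\le R$, they proved that $r\Delta\le\ell(\mu)\le R\Delta$, with $\Delta$ computed from the data and $\mu$ [1, Theorem 18]. Their proof of dual solvability [1, Theorem 3(iii)] produces a finite combination of Dirac measures. The classical Carathéodory argument (see [2]) reduces such an optimal multiplier to $n$ atoms.

Our aim is to find out how far sparsity and stability can be had together. Let $\Lambda(n,k)$ be the worst factor by which $\ell$ must grow when an optimal multiplier is replaced by an optimal one with at most $k$ atoms. We prove that $\Lambda(n,k)=\infty$ for $k<2n$, so that all basic optimal solutions can be arbitrarily less stable than some other optimal solution. For $k\ge2n$,

$$\Lambda(n,k)\le W(n,k):=\sqrt{\frac{n(k-n)}{k-2n+1}}. \tag{1}$$

This is the reciprocal of the Welch bound for $k-n+1$ lines in $\mathbb R^n$, and equality holds in (1) whenever that bound is attained. In particular, $\Lambda(n,2n)=n$. Moreover, $\Lambda(n,k)\ge W(n,k)/(16\gamma)$ for $2n\le k\le n^\gamma$ (Theorem 6).

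For the Euclidean norm, with $\gamma$ and $\delta>0$ fixed, Theorems 8–10 give the following worst losses.

| Cone | Number of atoms | Worst loss |
|---|---|---|
| all cones in $\mathbb R^n$ | $k\ge\max\{3n,n^{1+\delta}\}$ | order $1+\sqrt{n/\ln k}$ |
| circular, fixed aperture | $2n\le k\le e^{o(n)}$ | $(1-o(1))R/r$ |
| semidefinite, order $d$ | $d(d+1)\le k\le d^\gamma$ | order $R/r=\sqrt d$ |
| $\mathbb R^n_+$ | $n(n+2)\le k\le n^\gamma$ | order $n^{1/4}$, while $R/r=\sqrt n$ |

The variational background comes from [1], Cánovas et al. [3], and Ioffe and Sekiguchi [4]. We know of no earlier estimate of this loss. The closest results concern the selection of a few constraints that nearly describe a convex body. They include the quantitative Helly and Steinitz theorems [5,6], Barvinok's approximation by polytopes [7], and the discretization of the uniform norm [8], where $2n$ points give a factor of order $\sqrt n$. Our upper bounds use tools of this kind, and (1) rests on the maximum-volume principle [9].

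The usual extremal examples in that theory are symmetric, and they give no loss here. The reason is that a constraint discarded by the multiplier still contributes a one-sided inequality to the formula for $\ell$. Our lower bounds must respect all these inequalities. To build them we use nearly orthogonal systems [10–12] and an iteration of Candès and Tao [13].

Section 2 fixes notation and states the results we import. Section 3 gives a formula for $\ell$, and Section 4 contains three reduction lemmas. Section 5 treats arbitrary norms, and Section 6 treats prescribed norms and cones.

## 2. Notation and basic definitions

We identify $\ell_\infty(T)^*$ with the bounded finitely additive measures on $T$, normed by total variation, and write $\delta_t$ for a Dirac measure. The number $\ell(\mu)$ is the infimum of all $L$ such that

$$\operatorname{dist}(\mu',\mathcal F_D(c))\le L\|c-c'\|$$

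for all $c,c'$ near $0$ and all $\mu'\in\mathcal F_D(c')$ near $\mu$. We put $\inf\emptyset=\infty$.

The graph of $\mathcal F_D$ is convex. Thus $x\in D^*\mathcal F_D(0,\mu)(b^{**})$ means that $(x,-b^{**})$ is normal to it at $(0,\mu)$ in the sense of convex analysis. The coderivative norm is the supremum of $\|x\|$ over such pairs with $\|b^{**}\|\le1$.

**Definition 1.** A multiplier is *$k$-sparse* if it is a nonnegative combination of at most $k$ Dirac measures. The indices with positive weight are its *atoms*.

**Definition 2.** The *loss* of a class of problems at sparsity $k$ is the infimum of all $C>0$ with the following property: for every problem in the class and every optimal solution $\hat\mu$ of $D$ with $\ell(\hat\mu)<\infty$, there is a $k$-sparse optimal solution $\nu$ with $\ell(\nu)\le C\ell(\hat\mu)$.

We write $\Lambda(n,k)$ for the loss over all norms and cones in dimension $n$, and $\Lambda_2(n,k)$ when the norm is Euclidean. We write $\Lambda_Q(k)$ when both $X$ and $Q$ are fixed. Only the reference point is required to be sparse; the mapping $\mathcal F_D$ is unchanged.

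Condition (A) of [1] asks for a closed set $\widetilde Q$ with $Q=\mathbb R_+\widetilde Q$, and a functional $\bar x^*$ of norm one, such that

$$0<r\le\langle\bar x^*,q\rangle\le\|q\|\le R\qquad(q\in\widetilde Q).$$

The quantity in [1, Theorem 18] is

$$\Delta(\mu):=\sup\{\|b^{**}\|^{-1}:(b^{**},\langle\mu,b^{**}\rangle)\in\operatorname{cl}^*C_D(0)\},$$

where $\sup\emptyset=0$ and

$$C_D(0):=\operatorname{conv}\big(\{(Aq,\langle\bar c,q\rangle):q\in\widetilde Q\}\cup(\ell_\infty(T)_+\times\{-1\})\big).$$

In Section 6 we use three known theorems.

**(T1)** [14, Chapter 9] There is an absolute constant $C_0$ such that, if $1\le s\le N$ and $n\ge C_0s\ln(eN/s)$, some real $n\times N$ matrix $V$ satisfies $\|V_J^\top V_J-I\|\le\frac12$ in spectral norm for every submatrix $V_J$ of at most $s$ columns.

**(T2)** [15] Given finitely many $v_i\in\mathbb R^d$, there are weights $\omega_i\ge0$, at most $4d$ of them nonzero, with

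$$\sum v_iv_i^\top\preceq\sum\omega_iv_iv_i^\top\preceq9\sum v_iv_i^\top.$$

**(T3)** [16] Given a finitely supported probability on $\mathbb R^n$ and $0<\varepsilon<1$, some subset of its support with $O(n\varepsilon^{-1}\ln(2/\varepsilon))$ points meets every open half-space of probability at least $\varepsilon$.

We also need a standard family of vectors (see [12]). For $m\ge4$, Bertrand's postulate gives a prime $p$ with $\sqrt m/2<p\le\sqrt m$. Then $p\ge m^{1/4}$. Take the indicators of the graphs in $\mathbb F_p^2$ of all polynomials of degree at most $j$, padded with zeros. This gives $p^{j+1}$ vectors $v_w\in\{0,1\}^m$ with

$$\langle v_w,v_w\rangle=p,\qquad 0\le\langle v_w,v_{w'}\rangle\le j\quad(w\ne w'). \tag{2}$$

## 3. The dual feasible set mapping

Let $\mu\in\mathcal F_D(0)$. The positive functional $g\mapsto\langle\mu,g(a_{(\cdot)},\bar b_{(\cdot)})\rangle$ on continuous functions defines a Radon measure $\tilde\mu$ on the coefficient set. Let $Z(\mu)$ be the projection of its support to $X^*$. This is a compact subset of $\{a_t:t\in T\}$. For a sparse multiplier, it consists of the vectors $a_t$ at the atoms. Define

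$$G(\mu):=\{x\in Q:\ \langle A^*\mu-\bar c,x\rangle=0,\ \ \langle a_t,x\rangle\le1\ \text{for all }t\in T\},$$

$$S(\mu):=\{x\in G(\mu):\ \langle z,x\rangle\ge-1\ \text{for all }z\in Z(\mu)\}.$$

Both sets are closed, convex and contain $0$. The first depends on $\mu$ only through $A^*\mu$. The next proposition puts the results of [1] in the form we need.

**Proposition 1.** *For every $\mu\in\mathcal F_D(0)$,*

$$\ell(\mu)=\sup\{\|x\|:x\in S(\mu)\}. \tag{3}$$

*If* (A) *holds with $\widetilde Q=\{q\in Q:\langle\bar x^*,q\rangle=1\}$, then $\Delta(\mu)=\sup_{x\in S(\mu)}\langle\bar x^*,x\rangle$.*

**Proof.** By [1, Theorem 19(ii)], which rests on [4], $\ell(\mu)$ equals the coderivative norm if $\operatorname{dom}\mathcal F_D$ has nonempty interior and the unit vectors of $Q$ form a weak\* closed set. The second condition is automatic here. If the first fails, some $x\ne0$ annihilates the domain, and both quantities are infinite. It therefore suffices to compute the coderivative norm.

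Put $f:=A^*\mu-\bar c\in-Q^\circ$ and $p^{**}:=b^{**}-Ax$. The pair $(x,-b^{**})$ is normal to the graph exactly when

$$\langle f+q^*,x\rangle\le\langle\mu'-\mu,p^{**}\rangle\qquad(q^*\in Q^\circ,\ \mu'\ge0).$$

Taking first $\mu'=\mu$ and then $q^*=0$ shows that this is equivalent to

$$x\in Q,\qquad\langle f,x\rangle=0,\qquad p^{**}\ge0,\qquad\langle\mu,p^{**}\rangle=0. \tag{4}$$

Suppose that (4) holds and $\|b^{**}\|\le1$. Testing with $\delta_t$ gives $\langle a_t,x\rangle\le1$. Let $\mu_E$ be the restriction of $\mu$ to $E:=\{t:\langle a_t,x\rangle<-1\}$. Since $0\le\mu_E\le\mu$, we have $\langle\mu_E,p^{**}\rangle=0$, and so

$$\langle\mu,(-1-Ax)_+\rangle=-\mu(E)-\langle\mu_E,b^{**}\rangle\le0.$$

Hence the continuous nonnegative function $z\mapsto(-1-\langle z,x\rangle)_+$ vanishes on $Z(\mu)$, and $x\in S(\mu)$. Conversely, every $x\in S(\mu)$ satisfies (4) with $b^{**}:=\max\{Ax,-1\}$, whose norm is at most one. This proves (3).

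For the base $\widetilde Q$ in the statement,

$$\operatorname{cl}^*C_D(0)=\{(\lambda Aq+p^{**},\ \lambda\langle\bar c,q\rangle+\lambda-1):q\in\widetilde Q,\ 0\le\lambda\le1,\ p^{**}\ge0\}.$$

Indeed, the right side is the sum of a compact set and a weak\* closed cone, and it contains $C_D(0)$. Its points with $\lambda<1$ and $p^{**}\in\ell_\infty(T)_+$ are weak\* dense in it and belong to $C_D(0)$.

A point of this closure has the form $(b^{**},\langle\mu,b^{**}\rangle)$ exactly when

$$\lambda\langle f,q\rangle+\langle\mu,p^{**}\rangle+(1-\lambda)=0.$$

All three terms are nonnegative. So this means that $\lambda=1$ and that $(q,b^{**})$ satisfies (4). The formula for $\Delta$ follows by homogeneity. □

**Remark 1.** Our examples have the following form. Choose the $a_t$, a multiplier $\hat\mu\ge0$ and a point $\hat x\in\operatorname{int}Q$, and set $\bar b:=A\hat x$ and $\bar c:=A^*\hat\mu$. A feasible $\mu$ has value $\langle\bar c,\hat x\rangle+\langle A^*\mu-\bar c,\hat x\rangle$. The last term is positive unless $A^*\mu=\bar c$. Thus the optimal multipliers are exactly the $\mu\ge0$ with $A^*\mu=\bar c$. When $Q=X$ we take $\hat x=0$.

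## 4. Some reduction theory

In this section $\hat\mu\ne0$ is an optimal solution of $D$, and we write $Z:=Z(\hat\mu)$ and $G:=G(\hat\mu)$. The zero multiplier is already sparse, so it can be ignored in all upper bounds.

**Lemma 2.** *Given $z_1,\dots,z_m\in Z$, there is an $(m+n)$-sparse optimal solution $\nu$ with $A^*\nu=A^*\hat\mu$ and*

$$S(\nu)\subset\{x\in G:\ |\langle z_i,x\rangle|\le1,\ i=1,\dots,m\}. \tag{5}$$

**Proof.** Let $K$ be the convex cone generated by the support of the Radon measure associated with $\hat\mu$. The vector $y:=(A^*\hat\mu,\langle\hat\mu,\bar b\rangle)$ is the integral of the identity with respect to this measure, so $y\in\operatorname{cl}K$. A linear functional that is nonnegative on $K$, and not identically zero there, has positive integral. Hence $y$ lies in the relative interior of $K$.

Choose $t_i$ such that $(a_{t_i},\bar b_{t_i})$ lies in the support and $a_{t_i}=z_i$. For small $\varepsilon>0$ we have $y-\varepsilon\sum_i(a_{t_i},\bar b_{t_i})\in K$. Consequently there is an optimal solution

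$$\nu=\varepsilon\sum_i\delta_{t_i}+\nu',\qquad A^*\nu=A^*\hat\mu,$$

with $\nu'\ge0$ finitely supported. Choose $\nu'$ with as few atoms as possible.

Suppose that the vectors $a_t$ at its atoms are linearly dependent. Then $A^*\eta=0$ for a nonzero signed measure $\eta$ on these atoms. Since $\nu\pm s\eta$ is feasible for small $s$, optimality gives $\langle\eta,\bar b\rangle=0$. Moving along $\eta$ or $-\eta$ removes an atom of $\nu'$, a contradiction. Thus $\nu'$ has at most $n$ atoms. Finally, $G(\nu)=G$ and $z_i\in Z(\nu)$, which gives (5). □

**Lemma 3.** *Suppose that $\ell(\hat\mu)<\infty$. For every $u\in X^*$ there is $w(u)\in\operatorname{conv}Z$ such that*

$$x\in G,\ \ \langle w(u),x\rangle\ge-1\quad\Longrightarrow\quad\langle u,x\rangle\le\max_{S(\hat\mu)}u. \tag{6}$$

*Given $u_1,\dots,u_l\in X^*$, there is an $(l+1)n$-sparse optimal solution $\nu$ with $\sup_{S(\nu)}u_i\le\max_{S(\hat\mu)}u_i$ for every $i$.*

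**Proof.** Put $\psi(x):=\max_{z\in Z}\langle-z,x\rangle$. Let $\bar x$ maximize $u$ on the compact set $S(\hat\mu)=\{x\in G:\psi(x)\le1\}$. Slater's condition holds at $0$. The Kuhn–Tucker theorem gives $\alpha\ge0$ and $w\in\operatorname{conv}Z$ such that $u+\alpha w$ is normal to $G$ at $\bar x$ and $\alpha(\langle w,\bar x\rangle+1)=0$. Hence

$$\langle u,x-\bar x\rangle\le-\alpha(\langle w,x\rangle+1)\qquad(x\in G),$$

which proves (6).

We can write $w=\sum_{i\le n}\lambda_iz_i$ with $z_i\in Z$, $\lambda_i\ge0$ and $\sum\lambda_i\le1$. To do so, start from a convex combination and repeatedly subtract a multiple of a linear dependence whose coefficients have nonnegative sum. The inequalities $\langle z_i,x\rangle\ge-1$ then imply $\langle w,x\rangle\ge-1$. Apply Lemma 2 to the at most $ln$ points obtained from $u_1,\dots,u_l$. □

The last lemma is the rectangular maximum-volume estimate (cf. [9]). We include its proof because the exact constant matters.

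**Lemma 4.** *For $m\ge n$ there are $z_1,\dots,z_m\in Z$, not necessarily distinct, such that*

$$\max_{z\in Z}|\langle z,x\rangle|\le\sqrt{\frac{nm}{m-n+1}}\ \max_i|\langle z_i,x\rangle|\qquad(x\in X).$$

**Proof.** The constant increases with $n$, so we may pass to the span of $Z$ and assume that $Z$ spans $\mathbb R^n$. Choose the $z_i$ to maximize the determinant of $H:=\sum_{i=1}^mz_iz_i^\top$. For $z_0\in Z$, put $H':=H+z_0z_0^\top$. Then

$$(m+1)\det H\ge\sum_{i=0}^m\det(H'-z_iz_i^\top)=\det H'\sum_{i=0}^m\big(1-z_i^\top H'^{-1}z_i\big)=(m+1-n)\det H'.$$

Since $\det H'=(1+z_0^\top H^{-1}z_0)\det H$, we get $z_0^\top H^{-1}z_0\le n/(m+1-n)$. Now use

$$\langle z_0,x\rangle^2\le(z_0^\top H^{-1}z_0)\sum_{i=1}^m\langle z_i,x\rangle^2.\qquad\square$$

## 5. Lipschitzian stability for arbitrary norms

The lower bounds in this section come from a single construction. It forces every feasible multiplier to spend $n$ atoms on constraints that do not help its stability.

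**Lemma 5.** *Let $\varepsilon>0$. Suppose that a real $N\times N$ matrix $M$ has rank at most $n$, unit diagonal, and off-diagonal entries of modulus at most $\varepsilon$. Then $\Lambda(n,k)\ge1/\varepsilon$ for $k\le n+N-1$. This is witnessed by a problem with $T$ finite and $Q=X$.*

**Proof.** Write $M_{st}=\langle a_s,y_t\rangle$ with $a_s,y_t\in\mathbb R^n$. The $a_t$ are nonzero. After changing the signs of some pairs $(a_t,y_t)$, the open set

$$\{x:\langle a_t,x\rangle<0\text{ for all }t\le N\}$$

is nonempty. Choose a basis $x_1,\dots,x_n$ in this set, and let $g_1,\dots,g_n$ be the dual basis. Take $\eta>0$ so small that $\eta|\langle g_i,y_t\rangle|\le\varepsilon$ for all $i,t$. Define

$$a_{N+i}:=\eta g_i,\qquad \bar b:=0,\qquad\bar c:=\sum_ig_i,\qquad\|x\|:=\max_{t\le N+n}|\langle a_t,x\rangle|.$$

Every feasible multiplier is optimal. Evaluated at the $x_i$, the equation $A^*\mu=\bar c$ reads

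$$\eta\mu_{N+i}=1-\sum_{t\le N}\mu_t\langle a_t,x_i\rangle,\qquad i=1,\dots,n.$$

Thus $\mu_1,\dots,\mu_N\ge0$ are arbitrary, and the last $n$ indices are always atoms. If $\hat\mu$ is feasible with all weights positive, then $S(\hat\mu)$ is the unit ball and $\ell(\hat\mu)=1$.

A feasible $k$-sparse $\nu$ omits some $t\le N$. The vector $x:=-y_t/\varepsilon$ satisfies $\langle a_t,x\rangle=-1/\varepsilon$, and $|\langle a_s,x\rangle|\le1$ for every $s\ne t$. Therefore $x\in S(\nu)$ and $\ell(\nu)\ge1/\varepsilon$. □

An *equiangular tight frame* is a family of $N>n$ unit vectors in Euclidean $\mathbb R^n$ whose mutual inner products all have modulus $\sqrt{(N-n)/(n(N-1))}$, the Welch bound (see [10]).

**Theorem 6.** *Let $W(n,k)$ be as in* (1).

(i) *If $k<2n$, then $\Lambda(n,k)=\infty$.*

(ii) *If $k\ge2n$, then $\Lambda(n,k)\le W(n,k)$. Equality holds if $\mathbb R^n$ contains an equiangular tight frame of $k-n+1$ vectors.*

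(iii) *If $\gamma\ge1$ and $2n\le k\le n^\gamma$, then $\Lambda(n,k)\ge W(n,k)/(16\gamma)$.*

**Proof.** (i) Apply Lemma 5 to the identity matrix of order $n$, and let $\varepsilon\downarrow0$.

(ii) Write $W:=W(n,k)\ge1$. Choose $m:=k-n$ points by Lemma 4, and then $\nu$ by Lemma 2. If $x\in S(\nu)$, then $x\in G(\hat\mu)$ and $|\langle z,x\rangle|\le W$ for all $z\in Z(\hat\mu)$. Hence $x/W\in S(\hat\mu)$, and (3) gives $\ell(\nu)\le W\ell(\hat\mu)$.

The Gram matrix of an equiangular tight frame of $k-n+1$ vectors satisfies the hypothesis of Lemma 5 with $\varepsilon=1/W$. This gives equality.

(iii) Put $N:=k-n+1$ and $d:=N-n\ge1$, so that $W^2=n(N-1)/d$. We distinguish two cases.

(a) $N\ge4d$. We use a block construction in the spirit of [11]. Let $h$ be a power of two with $d\le h<2d$, and let $H$ be an orthogonal $h\times h$ matrix with entries $\pm h^{-1/2}$. Put $l:=\lfloor N/(2h)\rfloor\ge N/(4h)$. Let $\Pi$ be the $l\times l$ matrix with all entries $1/l$, and set

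$$B:=H\otimes\Pi,\qquad M:=\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}\oplus I_{N-2hl}.$$

The matrix $B^\top B=I\otimes\Pi$ is a projection of rank $h$. For every $v$ in its range, $(-Bv,v,0)\in\ker M$. Thus $\operatorname{rank}M\le N-h\le n$, and Lemma 5 gives

$$\Lambda(n,k)\ge l\sqrt h\ge\frac{N}{4\sqrt{2d}}\ge\frac W6.$$

(b) $N<4d$. Now $W<2\sqrt n$. For $n\le3$ it suffices that $\Lambda(n,k)\ge1$, which follows from Lemma 5 with the all-ones matrix. For $n\ge4$, use (2) with $m=n$ and $j=\lceil4\gamma\rceil-1$. There are $p^{j+1}\ge n^\gamma\ge N$ vectors. The Gram matrix of $N$ of them, divided by $p$, gives

$$\Lambda(n,k)\ge\frac pj\ge\frac{\sqrt n}{8\gamma}\ge\frac W{16\gamma}.\qquad\square$$

In particular, $\Lambda(n,2n+j)$ has order $n/\sqrt{j+1}$ for $0\le j\le n$. After that, its order stays at $\sqrt n$ for any polynomial number of atoms.

**Example 1.** The regular simplex gives $\Lambda(n,2n)=n$ for all $n$. Paley conference matrices give frames of $2n$ vectors when $2n-1$ is a prime power congruent to $1$ modulo $4$ (see [10]). For such $n$,

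$$\Lambda(n,3n-1)=\sqrt{2n-1}.$$

The classical systems of $28$ lines in $\mathbb R^7$ and $276$ lines in $\mathbb R^{23}$ give $\Lambda(7,34)=3$ and $\Lambda(23,298)=5$.

**Example 2.** The threshold $2n$ is the same for the Euclidean norm. Take $Q=\mathbb R^n$, $\bar b=0$, $\bar c=\sum e_i$, and the $2n$ coefficients $-e_i$ and $\eta e_i$, where $0<\eta<1$. A feasible multiplier with $2n$ atoms has $\ell=\sqrt n$. Any other feasible $\nu$ omits some $-e_i$. Then $e_i/\eta\in S(\nu)$, so $\ell(\nu)\ge1/\eta$.

**Remark 2.** Requiring a Slater point for $P$ shifts Theorem 6 by one atom: the loss of that class at sparsity $k$ satisfies the assertions made for $\Lambda(n,k+1)$.

For the upper bound, suppose in Lemma 2 that $\nu'$ has $n$ atoms, all different from $t_1$. There is a signed measure $\eta$ on these atoms and $t_1$ with $\eta_{t_1}=1$ and $A^*\eta=0$. As before, $\langle\eta,\bar b\rangle=0$. A Slater point excludes $\eta\ge0$, so moving along $\eta$ removes an atom of $\nu'$.

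For the lower bound, delete $a_{N+n}$ in Lemma 5. Take $\bar c:=\sum_{t\le N}a_t+\beta\sum_{i<n}g_i$ with $\beta$ large. Then $n-1$ atoms are forced, and some feasible multiplier has all weights positive. For small $s>0$, the vector $x_n-s\sum_{i<n}x_i$ is a Slater point.

## 6. Lipschitzian stability for prescribed norms and cones

### 6.1. The Euclidean norm

In Lemma 5 the norm was fitted to the constraints. For the Euclidean norm we need a different system.

**Proposition 7.** *There is an absolute constant $c_0>0$ such that, for all $n\ge1$ and $k\ge2$, some finite subset $E$ of Euclidean $\mathbb R^n$ has the following properties.*

(i) *If $|\langle a,x\rangle|\le1$ for all $a\in E$, then $\|x\|\le1$.*

(ii) *For every $E'\subset E$ with at most $k$ elements, there is $x$ with $\|x\|=c_0\sqrt{n/\ln k}$ such that $\langle a,x\rangle\le1$ on $E$ and $\langle a,x\rangle\ge-1$ on $E'$.*

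**Proof.** Since $x$ can be scaled down, a lower bound on its norm suffices in (ii). Fix a finite set $U$ of unit vectors with $\max_{u\in U}\langle u,x\rangle\ge\|x\|/2$ for all $x$. Put

$$s:=\Big\lfloor\frac n{2C_0\ln(ek)}\Big\rfloor.$$

If $s=0$, then $n<6C_0\ln k$. In that case $E:=2U$ and any $x$ of norm $1/2$ will do, provided that $c_0$ is small enough.

Let $s\ge1$. By (T1), there is an $n\times2ks$ matrix $V$, with columns $v_i$, such that $\|V_J^\top V_J-I\|\le\frac12$ whenever $|J|\le2s$. Following [13], we first show that, for every $h$ with at most $s$ nonzero entries, some $a\in\mathbb R^n$ satisfies

$$\|V^\top a-h\|_\infty\le\|h\|/\sqrt s. \tag{7}$$

Any $s$ entries of $h-V^\top Vh$ have Euclidean norm at most $\|h\|/2$. Separating the $s$ entries of largest modulus gives

$$h=V^\top Vh+h_1+e_1,\qquad\|h_1\|\le\frac{\|h\|}2,\qquad\|e_1\|_\infty\le\frac{\|h\|}{2\sqrt s},$$

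where $h_1$ has at most $s$ nonzero entries. Repeat this with $h_1$, and so on. The sum $a:=V(h+h_1+h_2+\cdots)$ satisfies (7).

Put $\theta:=\sqrt{3/(2s)}$. For $u\in U$, let $J(u)$ index the $s$ entries of $V^\top u$ of largest modulus. These entries have Euclidean norm at most $\sqrt{3/2}$, so all other entries have modulus at most $\theta$. Apply (7) to the vector $h$ with

$$h_i:=-|\langle u,v_i\rangle|\quad(i\in J(u)),\qquad h_i:=0\quad(i\notin J(u)).$$

Call the result $a'(u)$, and put $a''(u):=a'(u)+u$. Both vectors satisfy

$$\langle a,v_i\rangle\le2\theta\ \text{ for all }i,\qquad\langle a,v_i\rangle\ge-2\theta\ \text{ for }i\notin J(u). \tag{8}$$

Define $E:=\{4a'(u),\,4a''(u):u\in U\}$.

Under the hypothesis of (i), $\langle u,x\rangle=\langle a''(u)-a'(u),x\rangle\le1/2$ for all $u\in U$. Hence $\|x\|\le1$.

For (ii), associate with each element of $E'$ one $u$ from which it arises. The corresponding sets $J(u)$ cover at most $ks$ of the $2ks$ indices. Choose an uncovered index $i$. By (8), the vector $x:=v_i/(8\theta)$ satisfies the required inequalities. Since $\|v_i\|^2\ge1/2$, we have $\|x\|\ge\sqrt s/14$. Finally, $s\ge n/(12C_0\ln k)$. □

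**Theorem 8.** *There are absolute constants $c,C>0$ such that, for all $k\ge3n$,*

$$c\Big(1+\sqrt{\frac n{\ln k}}\Big)\le\Lambda_2(n,k)\le C\Big(1+\sqrt{\frac n{\ln(k/n)}}\Big).$$

**Proof.** For the lower bound, use Remark 1 with $Q=X$, the elements of $E$ as coefficients, and the counting measure as $\hat\mu$. Proposition 7 and (3) give $0<\ell(\hat\mu)\le1$. They also give $\ell(\nu)\ge c_0\sqrt{n/\ln k}$ for every $k$-sparse optimal $\nu$. Moreover, $\ell(\nu)\ge\ell(\hat\mu)$ because $S(\nu)\supset S(\hat\mu)$.

For the upper bound, let $\hat\mu\ne0$ be optimal with $L:=\ell(\hat\mu)<\infty$, and fix $0<\tau\le1/4$.

Let $g=(g_1,g')$ be a standard Gaussian vector in $\mathbb R^n$. The event $\{g_1\ge4\tau\sqrt n,\ \|g'\|^2\le2n\}$ has probability at least $\delta:=c_1e^{-16n\tau^2}$, with $c_1>0$ absolute. On this event $g_1/\|g\|\ge2\tau$. Round $g/\|g\|$ to a finite $\tau$-net of the sphere. By rotation invariance of $g$, we obtain a finitely supported random unit vector $u$ with

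$$\mathbb P\{\langle u,x\rangle\ge\tau\|x\|\}\ge\delta\qquad\text{for every }x.$$

Take $w(u)$ from Lemma 3. Let $z$ be a finitely supported random element of $Z(\hat\mu)$ with $\mathbb E[z\mid u]=w(u)$.

Suppose that $x\in G(\hat\mu)$ and $\|x\|>2L/\tau$. Whenever $\langle u,x\rangle\ge\tau\|x\|$, applying (6) to $x/2$ shows that $\langle w(u),x\rangle<-2$. Jensen's inequality therefore gives

$$\mathbb E\,(-1-\langle z,x\rangle)_+\ge\delta. \tag{9}$$

Apply (T2) to the vectors $(z,1)$, each multiplied by the square root of its probability. The last coordinate shows that the reweighted probabilities have total mass at most $9$. Thus some set $Z_1\subset Z(\hat\mu)$ of at most $4(n+1)$ points satisfies

$$\mathbb E\langle z,x\rangle^2\le9\max_{z'\in Z_1}\langle z',x\rangle^2\qquad\text{for every }x. \tag{10}$$

Let $Z_2$ be given by (T3) for the law of $z$ and $\varepsilon=\delta^2/9$. Lemma 2, applied to $Z_1\cup Z_2$, gives an optimal $\nu$ with

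$$O(n\delta^{-3})\le C_1ne^{48n\tau^2}$$

atoms, where $C_1\ge3$ is absolute.

Suppose that $x\in S(\nu)$ and $\|x\|>2L/\tau$. Then (5), (9), (10) and the Cauchy–Schwarz inequality give $\mathbb P\{\langle z,x\rangle<-1\}\ge\delta^2/9$. Some point of $Z_2$ lies in this half-space, contrary to (5). Hence $\ell(\nu)\le2L/\tau$.

For $k\ge C_1^2n$, choose

$$\tau:=\min\Big\{\frac14,\sqrt{\frac{\ln(k/n)}{96n}}\Big\}.$$

Then $\nu$ has at most $C_1\sqrt{nk}\le k$ atoms, and the bound follows. For $3n\le k<C_1^2n$, use $W(n,k)\le\sqrt{2n}$. □

**Remark 3.** The losses in Lemma 5, Example 2 and Theorem 8 persist when all coefficients have norm one, at the cost of one dimension and a factor $\sqrt2$.

First scale the data so that $\|a_t\|\le1$, which gives $\ell(\hat\mu)\ge1$. In $\mathbb R\oplus_2X$, use the coefficients $(\pm\sqrt{1-\|a_t\|^2},a_t)$ and $(\pm1,0)$, the objective $(0,\bar c)$, and zero right-hand side. Split each weight of $\hat\mu$ evenly, and give the last two constraints equal positive weights. The new set $S$ lies in $[-1,1]\times S(\hat\mu)$. On the other hand, every feasible $k$-sparse $\nu$ projects to a feasible $k$-sparse $\nu'$ of the old problem, and $\{0\}\times S(\nu')\subset S(\nu)$.

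### 6.2. Sharpness of the ratio $R/r$

For $\kappa>0$, consider the circular cone

$$Q_\kappa:=\{(\xi,y)\in\mathbb R\times\mathbb R^{n-1}:\|y\|\le\kappa\xi\}$$

in Euclidean space. With the base $\xi=1$, it satisfies (A) with $r=1$ and $R=\sqrt{1+\kappa^2}$.

**Theorem 9.** (i) *For any norm, any cone satisfying* (A), *and $k\ge2n$, we have $\Lambda_Q(k)\le R/r$.*

(ii) *Let $Q=Q_\kappa$, $n\ge2$ and $k\ge2n$. There is a problem with $T$ finite in which $\Delta=1$ at every optimal solution, every $k$-sparse optimal solution satisfies $\ell(\nu)=R\Delta$, and some optimal solution satisfies*

$$\ell(\hat\mu)\le r\Delta\sqrt{1+C\kappa^2\,\frac{\ln k}n},$$

*with $C$ absolute. In particular, $\Lambda_{Q_\kappa}(k)=(1-o(1))R/r$ whenever $\kappa^2\ln k=o(n)$.*

**Proof.** (i) On $Q$ we have $\langle\bar x^*,x\rangle\le\|x\|\le(R/r)\langle\bar x^*,x\rangle$. Apply Lemma 3 to the single functional $\bar x^*$, and use (3).

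(ii) Take $E\subset\mathbb R^{n-1}$ from Proposition 7, and put $\lambda:=c_0\sqrt{(n-1)/\ln k}$. Use Remark 1 with the coefficients $(1,0)$ and $(0,\lambda a/\kappa)$, $a\in E$. Let $\hat x=(1,0)$, and let $\hat\mu$ be the counting measure.

For every optimal $\mu$,

$$(1,0)\in S(\mu)\subset Q\cap\{\xi\le1\}.$$

Proposition 1 gives $\Delta(\mu)=1$ and $\ell(\mu)\le R$. By Proposition 7(i), the points of $S(\hat\mu)$ satisfy $\|y\|\le\kappa/\lambda$. Hence $\ell(\hat\mu)^2\le1+\kappa^2/\lambda^2$.

If $\nu$ is $k$-sparse and optimal, Proposition 7(ii) gives $x$ of norm $\lambda$ with $(1,\kappa x/\lambda)\in S(\nu)$. This point has norm $R$. □

Thus the optimal solutions of a single problem reach both ends of the interval in [1, Theorem 18], the lower one asymptotically, and all sparse ones lie at the upper end. For the second-order cone the limiting loss is $\sqrt2$.

### 6.3. The orthant and the semidefinite cone

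For $\mathbb R^n_+$ with the Euclidean norm, the functional $\sum x_i/\sqrt n$ gives $R/r=\sqrt n$. For the cone $\mathbb S^d_+$ of positive semidefinite matrices with the Frobenius norm, the functional $\operatorname{tr}x/\sqrt d$ gives $R/r=\sqrt d$. Only the first of these orders can be improved by polynomially many atoms.

**Theorem 10.** *Let $\gamma\ge1$, and use the norms just specified.*

(i) *If $Q=\mathbb R^n_+$ and $n(n+2)\le k\le n^\gamma$, then*
$$\frac{n^{1/4}}{4\sqrt\gamma}\le\Lambda_Q(k)\le n^{1/4}.$$

(ii) *If $Q=\mathbb S^d_+$ and $d(d+1)\le k\le d^\gamma$, then*
$$\frac{\sqrt d}{13\gamma}\le\Lambda_Q(k)\le\sqrt d.$$

**Proof.** The upper bound in (ii) is Theorem 9(i). For (i), apply Lemma 3 to the $n$ coordinates and their sum, and write $L:=\ell(\hat\mu)$. Every $x\in S(\nu)$ satisfies $0\le x_i\le L$ and $\sum x_i\le\sqrt nL$. Hence $\|x\|^2\le\sqrt nL^2$.

For both lower bounds, take $T:=\{t\in Q:\|t\|=1\}$ and $a_t:=-t$. Use Remark 1 with $\hat\mu:=\sum_i2^{-i}\delta_{t_i}$, where $(t_i)$ is dense in $T$. Since $Q$ is self-dual, $G(\mu)=Q$ for every optimal $\mu$. Thus $S(\hat\mu)=\{x\in Q:\|x\|\le1\}$ and $\ell(\hat\mu)=1$. For a sparse optimal $\nu$,

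$$S(\nu)=\{x\in Q:\langle t,x\rangle\le1\text{ for every atom }t\text{ of }\nu\}.$$

In particular $\ell(\nu)\ge1$, which settles the cases $n<4$ in (i) and $d<4$ in (ii).

Otherwise, use (2) with $j:=\lceil4\gamma\rceil+1\le6\gamma$, taking $m=n$ in (i) and $m=d$ in (ii). Put

$$(y_w,\alpha,\beta):=\begin{cases}(v_w,\ p,\ j)&\text{in (i)},\\(v_wv_w^\top,\ p^2,\ j^2)&\text{in (ii)}.\end{cases}$$

Then $y_w\in Q$, $\|y_w\|^2=\alpha$, and $\langle y_w,y_{w'}\rangle\le\beta$ for $w\ne w'$.

We count as in the Johnson bound of coding theory. Suppose that $t\in T$ satisfies $\langle t,y_w\rangle>\sqrt{\beta+1}$ for $M\ge1$ indices $w$. Summing over these indices gives

$$M^2(\beta+1)<\Big\|\sum y_w\Big\|^2\le M\alpha+M^2\beta,$$

so $M<\alpha$. There are $p^{j+1}\ge kp^2\ge k\alpha$ indices in all. Hence, for every $k$-sparse optimal $\nu$, some $y_w/\sqrt{\beta+1}$ belongs to $S(\nu)$. This gives $\ell(\nu)\ge\sqrt{\alpha/(\beta+1)}$. Both lower bounds now follow from $p>\sqrt m/2$ and $j\le6\gamma$. □

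**Remark 4.** Three questions are not settled here. We have not determined the exact value of $\Lambda(n,k)$ when the relevant frame does not exist, nor its order throughout the superpolynomial range of $k$. Nor have we determined the order of $\Lambda_2(n,k)$ for $2n\le k\le n^{1+o(1)}$, although for $k\ge3n$ our two bounds differ by a factor of at most $O(\sqrt{\ln(2n)})$.
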